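# Cuts with sublogarithmic Rényi entanglement are hard to locate, assuming subexponential Ring-LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouland, Giurgică-Tiron and Wright showed that a cut across which an $n$-qubit state is exactly product can be found efficiently from copies of the state. They asked what happens when the cut carries a small amount of entanglement. We prove that the problem becomes hard at sublogarithmic Rényi entropy, where a candidate cut is still easy to check.

Assuming Ring-LWE with subexponential modulus and security exponent above $1/2$, we construct states that have fidelity $n^{-o(1)}$ with a product state across a secret balanced cut. They are computationally indistinguishable from Haar-random states in a public subspace of dimension $2^{n-n^{o(1)}}$. A good cut can be found from $n^{1+o(1)}$ copies, but not in polynomial time. Under a second assumption, a new variant of sparse parity with noise, the subspace can be taken to be the whole space. This gives pseudorandom states with $o(\log n)$ Rényi entanglement across a hidden balanced cut, below the $\omega(\log n)$ bound that holds for fixed cuts. From sparse parity with noise and pseudorandom functions, we also obtain $o(\log n)$ von Neumann entropy across a hidden unbalanced cut of superlogarithmic size. The case of constant entanglement remains open.

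## 1 Introduction

Weak entanglement across a known cut is easy to recognize, because the SWAP test measures the purity of a subsystem. For this reason a pseudorandom state must have $\omega(\log n)$ entanglement across each fixed balanced cut [JLS18], a bound that is attained in [ABF+24].

The argument says nothing about a cut that depends on the secret key. Bouland, Giurgică-Tiron and Wright [BGW24] showed that secrecy does not help if the state is exactly product across the cut. Parallel SWAP tests then yield linear equations that determine the cut. If the cut is slightly entangled, the equations become noisy and resemble learning parity with noise (LPN). They left two questions open: whether the problem then becomes hard, and whether pseudorandom states can have low but nonzero entanglement across a hidden cut.

We study both questions in terms of the fidelity with the nearest product state,
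$$F_C(\psi)=\max_{\alpha,\beta}\ \big|\langle\psi|\,(|\alpha\rangle_C\otimes|\beta\rangle_{\overline C})\big|^2 .$$
For every fixed order greater than one, the Rényi entanglement entropy across $C$ is $\Theta(\log 1/F_C)$. A cut $C\subset[n]$ is *balanced* if $|C|=n/2$.

**Definition 1 (Weak hidden cut problem).** The input consists of copies of an $n$-qubit state $|\psi\rangle$ that has a balanced cut with $F_C(\psi)\ge F$. The task is to output any balanced cut $C'$ with $F_{C'}(\psi)\ge F'$.

Our main result is that this problem is hard for $F=n^{-o(1)}$ and every inverse-polynomial $F'$. The assumptions are stated in Section 2.3.

**Theorem 1 (Hiding a balanced cut).** *Assume subexponential Ring-LWE (Assumption 1). There are a constant $c>0$, a public subspace $V\subseteq(\mathbb C^2)^{\otimes n}$ of dimension $2^{n-n^{o(1)}}$, and a keyed family of states $|\phi\rangle$ with the following properties.*

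1. *Polynomially many copies of $|\phi\rangle$ are computationally indistinguishable from copies of a Haar-random state in $V$.*
2. *For all but a negligible fraction of keys, $|\phi\rangle$ is efficiently preparable, and the key specifies a balanced cut $C$ with $F_C(\phi)\ge 2^{-(\log n)^{1-c}}$.*

A Haar-random state in $V$ has entanglement $n/2-n^{o(1)}$ across every balanced cut. The SWAP test at $C$ therefore separates the two ensembles with $n^{o(1)}$ copies. All of the difficulty lies in locating $C$.

**Corollary 1 (Information–computation gap).** *Under Assumption 1, fix any constant $a>0$. No efficient algorithm, given copies of the state in Theorem 1, outputs a balanced cut $C'$ with $F_{C'}(\phi)\ge n^{-a}$ with non-negligible probability. With unbounded time, $n^{1+o(1)}$ copies suffice to find one with $F_{C'}(\phi)\ge n^{-o(1)}$.*

The subspace $V$ constrains only $n^{o(1)}$ qubits. We can remove this constraint under an additional classical assumption, which we introduce here. It says that a short code with growing dual distance cannot be detected when it is planted, with noise, on secret coordinates.

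**Theorem 2 (Pseudorandom states with a hidden balanced cut).** *Assume subexponential Ring-LWE and the hidden code assumption (Assumptions 1 and 2). Then Theorem 1 holds with $V=(\mathbb C^2)^{\otimes n}$, and with $C$ a uniformly random balanced cut.*

For small cuts, the ordinary sparse parity problem suffices, and we can bound the von Neumann entropy.

**Theorem 3 (Pseudorandom states with a hidden small cut).** *Assume that sparse parity with noise is hard (Assumption 3) and that quantum-secure pseudorandom functions exist. There is a pseudorandom state family in which all but a negligible fraction of keys specify a set $X$ of qubits with $\omega(\log n)\le|X|\le\log^2 n$ and von Neumann entropy $o(\log n)$.*

These results do not settle the rank-two example proposed in [BGW24]. Theorems 1 and 2 control the largest Schmidt coefficient, and they do not give low Schmidt rank or low von Neumann entropy. We also make no claim that the two factors of the nearby product state are themselves pseudorandom.

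Later work has improved the exact algorithm [HEC25, LCEB26] and extended it to cuts scrambled by a Clifford unitary [AJEB26, Hau26]. For weakly entangled cuts, Simidzija et al. [SKZ+26] give heuristics. The state hidden subgroup problem is QSZK-hard for mixed states [GJMM26], whereas our states are pure. In earlier work on pseudoentanglement [ABF+24, BFG+24], the entanglement gap is invisible even to an observer who is told which cut to examine. To our knowledge, Theorem 1 is the first reduction from an established cryptographic problem to locating a weak cut that is efficiently verifiable.

### 1.1 Preparing copies without knowing the cut

The resemblance to LPN shows only that one measurement leads to a hard decoding problem. To rule out every measurement, a reduction must prepare $t$ copies of the state. Their joint state is coherent under permutations of the copies on each side of the cut separately. The reduction has to create this coherence without knowing where the cut is.

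We use three registers. The two large ones are known to lie on opposite sides. A small middle register is divided between the sides by a secret set $H$. The state is
$$|\psi\rangle\ \propto\ \sum_{j,k}(-1)^{f(j)+g(k)}\,|j\rangle\,|k\rangle\,|a(j)\oplus b(k)\rangle .$$
Suppose that a $p$ fraction of the strings $a(j)$ are supported inside $H$, and a $p$ fraction of the strings $b(k)$ are supported outside $H$. The corresponding terms form a product state of weight $p^2$.

Copies of $|\psi\rangle$ can be simulated from classical samples of $a$ and $b$, without knowledge of $H$. We may therefore replace those samples by computationally indistinguishable ones. Our main lemma says that if $a$ cannot be guessed from $a\oplus b$ after this replacement, then the separate coherence of the two sides vanishes in trace distance.

### 1.2 A hidden cut from Ring-LWE

We thus need pseudorandom sparse strings that fall inside a hidden set far more often than random ones would. Ring-LWE provides them. Using the Chinese remainder theorem, we turn one sample into $\kappa$ points over $\mathbb F_q$, each associated with its own secret hyperplane. All the points lie on their hyperplanes whenever $\kappa$ error coefficients vanish.

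In ring dimension $D$, this has probability $D^{-O(\kappa)}$. For uniform points the probability is $q^{-\kappa}$. With a superpolynomial modulus, we can make the first quantity $n^{-o(1)}$ and the second $n^{-\omega(1)}$.

### 1.3 Outline of the paper

Section 2 fixes notation and states the assumptions. Section 3 proves the general conversion from classical distributions to states with a hidden cut. Section 4 instantiates it with Ring-LWE and proves Theorem 1 and Corollary 1. Sections 5 and 6 prove Theorems 2 and 3. Section 7 lists open questions.

## 2 Preliminaries

### 2.1 Entanglement and indistinguishability

Throughout, $n$ is even and large, and $L=\log_2 n$. The quantity $F_C(\psi)$ is the largest eigenvalue of the reduced state $\psi_C$, so
$$F_C(\psi)^2\le \operatorname{Tr}\psi_C^2\le F_C(\psi).\tag{1}$$
The SWAP test on $C$ accepts with probability $(1+\operatorname{Tr}\psi_C^2)/2$.

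Efficient adversaries are non-uniform quantum circuits of size $\mathrm{poly}(n)$. Two keyed distributions, or two ensembles of states, are *indistinguishable* if every efficient adversary has negligible advantage given $t$ samples or copies, for every polynomial $t$. The key is drawn once. A *pseudorandom state family* is efficiently preparable and indistinguishable from a Haar-random state. We ignore exponentially small errors in sampling and state preparation.

Pseudorandom functions (PRFs) are secure against superposition queries. They follow from quantum-secure one-way functions [Zha12], and hence from Assumption 1 below. A *pseudorandom table* for a distribution $P$ assigns to each $j\in\{0,1\}^\ell$ the output of a sampler for $P$, whose coins are the value of a PRF at $j$. We always have $\ell\ge n/4$.

**Fact 2.1.** *Let $G$ be an efficiently decidable event. For all but a negligible fraction of PRF keys, the fraction of entries of a pseudorandom table for $P$ that lie in $G$ is within $n^{-2}$ of $P(G)$. Both $P$ and $G$ may depend on an independent secret.*

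**Proof.** Estimate the fraction from $n^5$ random entries. For any table, the estimate is within $n^{-2}/2$ of the true fraction, except with negligible probability. For a truly random table, it is likewise within $n^{-2}/2$ of $P(G)$. The second event is efficiently testable, so it also holds for the PRF. ∎

### 2.2 Symmetrized samples

For distinct strings $z_1,\dots,z_t$, let
$$|\mathrm{Sym}(z_1,\dots,z_t)\rangle=\frac1{\sqrt{t!}}\sum_{\pi\in S_t}|z_{\pi(1)}\rangle\cdots|z_{\pi(t)}\rangle .$$
Let $P$ be a distribution with negligible collision probability. We write $\rho_t(P)$ for the average of this state over $t$ independent samples from $P$, conditioned on their being distinct. The next fact is standard in the study of random phase states [JLS18, BS19, AGQY22].

**Fact 2.2.**

*(a) Up to negligible error, $\rho_t(P)$ is efficiently preparable from $t$ samples of $P$.*

*(b) If $P$ is uniform on a set $\Omega$, then $\rho_t(P)$ is within trace distance $t^2/|\Omega|$ of $t$ copies of a Haar-random state in the span of $\Omega$.*

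**Proof.** For (a), prepare a uniform superposition over $\pi$ and write down the permuted list. Then erase $\pi$, which the permuted list determines.

For (b), $\rho_t(P)$ is maximally mixed on a subspace of dimension $\binom{|\Omega|}{t}$ of the symmetric subspace. The Haar average is maximally mixed on the entire symmetric subspace, of dimension $\binom{|\Omega|+t-1}{t}$. The ratio of these dimensions is at least $1-t^2/|\Omega|$. ∎

### 2.3 Computational assumptions

The first assumption is a quantitative form of decisional Ring-LWE [LPR10].

**Assumption 1 (Subexponential Ring-LWE).** There are constants $1/2<\gamma<1$ and $\varepsilon>0$ for which the following holds. Let $D$ be a large power of two, and let $q\equiv1\pmod{2D}$ be a prime with $D^4\le q\le 2^{D^\varepsilon}$. Draw $s$ uniformly from $\mathbb Z_q[X]/(X^D+1)$. A sample is $(u,us+e)$, where $u$ is uniform and the coefficients of $e$ are independent integers with $\Pr[x]\propto\exp(-\pi x^2/D^2)$. No quantum circuit of size $2^{D^\gamma}$ distinguishes a list of such samples from uniform pairs with advantage $2^{-D^\gamma}$.

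Known lattice attacks take time roughly $2^{D/\log q}$, which is consistent with any $\gamma+\varepsilon<1$. Our proof does use $\gamma>1/2$.

The second assumption is used only for Theorem 2. Given $N$, put $r=\lceil\log_2N\rceil$ and $d=\lceil\log_2L\rceil$. Evaluate a polynomial of degree less than $d$ at $N$ fixed distinct points of $\mathbb F_{2^r}$, and keep the first bit of each value. These words form a binary linear code $\Lambda$ of dimension at most $dr$. Any $d$ coordinates of a random codeword are independent and uniform. Let $Z$ be the equal mixture of the uniform distributions on $\Lambda$ and on $\{0,1\}^N$.

**Assumption 2 (Hidden code).** Let $N=n^{o(1)}$, and let $\iota:[N]\to[n]$ be a secret uniformly random injection. A sample has a fresh draw from $Z$ in positions $\iota(1),\dots,\iota(N)$ and uniform bits elsewhere. This distribution is indistinguishable from uniform.

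If $\Lambda$ had a single parity check, this would be sparse parity with noise. Related assumptions appear in [ABW10] and [CGG+25], but we know of no reduction from them.

As evidence, every fixed statistic $T:\{0,1\}^n\to[-1,1]$ has negligible bias on average over $\iota$. In terms of Fourier coefficients, the bias is $\frac12\sum_{0\ne v\in\Lambda^\perp}\widehat T(\iota(v))$. A word $v$ of weight $i$ satisfies $\mathbb E_\iota|\widehat T(\iota(v))|\le\binom ni^{-1/2}\le(N/n)^{i/2}$, by Parseval's identity. There are at most $N^i$ such words, and none with $i\le d$. So the expected absolute bias is $n^{-\Omega(d)}$.

The third assumption is used only for Theorem 3. It is a slowly growing version of the conjecture that $w$-sparse noisy parities on $m$ bits require time $m^{\Omega(w)}$; see [FGKP09, Val15].

**Assumption 3 (Sparse parity with noise).** There are efficiently computable $w=w(n)\to\infty$ and $\eta=\eta(n)\to0$, with $w\le(\log_2L)^{1/3}$, for which the following holds. Let $m=\lfloor\sqrt n\rfloor$, and choose a secret uniformly random $w$-subset of $[m]$. A sample is a uniform $m$-bit string whose parity on this subset equals a fresh $\mathrm{Ber}(\eta)$ bit. This distribution is indistinguishable from uniform.

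## 3 Split sources and hidden cuts

Let $A$ and $B$ be distributions on $\{0,1\}^N$. For independent $a\sim A$ and $b\sim B$, let $Q$ be the law of $a\oplus b$. Define
$$\mu(m)=\max_x\Pr[a=x\mid a\oplus b=m],\qquad \delta(A,B)=\mathop{\mathbb E}_{m\sim Q}\mu(m).$$
Thus $\delta(A,B)$ is the best probability of guessing $a$ from $a\oplus b$.

**Definition 2 (Split source).** Let $N\le n/4$ and $p\ge1/n$. A $p$-split source has an efficiently samplable secret $s$. The secret efficiently determines a set $H_s\subseteq[N]$, whose size does not depend on $s$, and samplers for distributions $A_s,B_s$ on $\{0,1\}^N$. The source also has fixed *reference* distributions $A,B$. We require:

1. For every $s$, a sample of $A_s$ is supported in $H_s$ with probability at least $p$, and a sample of $B_s$ is supported outside $H_s$ with probability at least $p$.
2. $A_s\times B_s$ is indistinguishable from $A\times B$.
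3. $\delta(A,B)$ is negligible.

Put $\ell_1=n/2-|H_s|$ and $\ell_2=n/2-(N-|H_s|)$. Let $f,g$ be Boolean PRFs, and let $a(\cdot),b(\cdot)$ be pseudorandom tables for $A_s,B_s$, all with independent keys. The state of the source is
$$|\psi\rangle=2^{-(\ell_1+\ell_2)/2}\sum_{j\in\{0,1\}^{\ell_1}}\ \sum_{k\in\{0,1\}^{\ell_2}}(-1)^{f(j)+g(k)}\,|j,\ k,\ a(j)\oplus b(k)\rangle .\tag{2}$$
It is efficiently preparable. Its hidden cut $C$ consists of the first register and the qubits $H_s$ of the third. This cut is balanced.

**Proposition 1.** *Let $|\psi\rangle$ be the state of a $p$-split source.*

*(a) For all but a negligible fraction of keys, $F_C(\psi)\ge p^2/4$.*

*(b) Let $P$ be the law of $(j,k,m)$, where $j,k$ are uniform and $m\sim Q$, all independent. For every polynomial $t$, the state $|\psi\rangle^{\otimes t}$ is indistinguishable from $\rho_t(P)$.*

The proof uses two lemmas.

### 3.1 Simulating the copies

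Fix distinct $j_1,\dots,j_t$ and distinct $k_1,\dots,k_t$. For $\sigma\in S_t$ and $\mathbf m=(m_1,\dots,m_t)$, write
$$|\sigma,\mathbf m\rangle=\big|\mathrm{Sym}\big((j_u,k_{\sigma(u)},m_u)_{u\in[t]}\big)\big\rangle .$$
These vectors are orthonormal. Given strings $a_1,\dots,a_t$ and $b_1,\dots,b_t$, set
$$m^\sigma_u=a_u\oplus b_{\sigma(u)},\qquad|\Psi\rangle=\frac1{\sqrt{t!}}\sum_{\sigma\in S_t}|\sigma,\mathbf m^\sigma\rangle .$$
Let $\Theta_t(A,B)$ be the average of $|\Psi\rangle\langle\Psi|$ over uniformly random distinct labels and independent samples $a_u\sim A$, $b_u\sim B$.

**Lemma 1 (Simulation).** *For any distributions $A,B$, the state $\Theta_t(A,B)$ is efficiently preparable from $t$ samples of each. Suppose that in (2) the functions $f,g$ are truly random, and the table entries are independent samples of $A$ and $B$. Then the average of $|\psi\rangle\langle\psi|^{\otimes t}$ is within trace distance $t2^{-n/8}$ of $\Theta_t(A,B)$.*

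**Proof.** Prepare $|\mathrm{Sym}(j_1,\dots,j_t)\rangle\otimes|\mathrm{Sym}(k_1,\dots,k_t)\rangle$. In each copy, controlled on the labels being $(j_u,k_v)$, write $a_u\oplus b_v$ into the third register. The result is $|\Psi\rangle$.

For the second claim, project $|\psi\rangle^{\otimes t}$ onto the basis states in which all $j$ labels are distinct and all $k$ labels are distinct. This removes weight at most $t^22^{-n/4}$, so the normalized projection is within trace distance $t2^{-n/8}$.

The projection is a uniform superposition over pairs $(J,K)$ of $t$-element label sets. The term for $(J,K)$ is the corresponding state $|\Psi\rangle$, multiplied by the sign
$$\prod_{j\in J}(-1)^{f(j)}\prod_{k\in K}(-1)^{g(k)}.$$
Signs of different pairs are uncorrelated, so averaging over $f,g$ removes the cross terms. The table entries at distinct labels are independent samples, and we obtain $\Theta_t(A,B)$. ∎

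### 3.2 Losing the coherence between the two sides

The state $|\Psi\rangle$ is a superposition over all ways of matching the $j$ labels with the $k$ labels. The next lemma shows that the different matchings decohere when $\delta$ is small.

**Lemma 2 (Dephasing).** *Let $\delta=\delta(A,B)$, and let $P$ be as in Proposition 1. For polynomial $t$,*
$$\|\Theta_t(A,B)-\rho_t(P)\|_1\le e^{t^2\sqrt\delta}-1+\mathrm{negl}(n).$$

**Proof.** Fix the labels and average over the samples:
$$\mathbb E\,|\Psi\rangle\langle\Psi|=\frac1{t!}\sum_{\sigma,\tau}M_{\sigma\tau},\qquad M_{\sigma\tau}=\sum_{\mathbf m,\mathbf m'}\Pr[\mathbf m^\sigma=\mathbf m,\ \mathbf m^\tau=\mathbf m']\ |\sigma,\mathbf m\rangle\langle\tau,\mathbf m'| .$$
For each $\sigma$, the entries of $\mathbf m^\sigma$ are independent with law $Q$. After averaging over the labels, the terms with $\sigma=\tau$ therefore give $\rho_t(P)$ conditioned on no label being repeated. This is negligibly far from $\rho_t(P)$.

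Now let $\sigma\ne\tau$. Write $M_{\sigma\tau}$ as the sum of its rows, each of rank one. The Euclidean norm of a probability vector is at most the square root of its largest entry. Hence
$$\|M_{\sigma\tau}\|_1\le\mathop{\mathbb E}_{\mathbf m\sim Q^t}\sqrt{\max_{\mathbf m'}\Pr[\mathbf m^\tau=\mathbf m'\mid\mathbf m^\sigma=\mathbf m]}.\tag{3}$$

Condition on $\mathbf m^\sigma=\mathbf m$. The pairs $(a_u,b_{\sigma(u)})$ are conditioned separately, so the $a_u$ remain independent. Each value of $a_u$ has probability at most $\mu(m_u)$. With $\pi=\sigma^{-1}\tau$, we have
$$m^\tau_u=a_u\oplus b_{\sigma(\pi(u))}=a_u\oplus a_{\pi(u)}\oplus m_{\pi(u)} .$$
Choose one index from each cycle of $\pi$, and let $I$ be the set of the other $t-\mathrm{cyc}(\pi)$ indices. Once the chosen $a_u$ are fixed, the equation $\mathbf m^\tau=\mathbf m'$ leaves at most one value for $(a_u)_{u\in I}$. So the maximum in (3) is at most $\prod_{u\in I}\mu(m_u)$. Independence and Jensen's inequality give
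$$\|M_{\sigma\tau}\|_1\le\big(\mathbb E\sqrt{\mu}\big)^{|I|}\le\delta^{(t-\mathrm{cyc}(\pi))/2}.$$
The off-diagonal terms thus have total trace norm at most
$$\sum_{\pi\ne\mathrm{id}}\delta^{(t-\mathrm{cyc}(\pi))/2}=\prod_{i=1}^{t-1}\big(1+i\sqrt\delta\big)-1\le e^{t^2\sqrt\delta}-1.\qquad∎$$

### 3.3 Proof of Proposition 1

For (a), let $J$ be the set of $j$ with $a(j)$ supported in $H_s$. Let $K$ be the set of $k$ with $b(k)$ supported outside $H_s$. By Fact 2.1, both sets have density at least $p/2$ for all but a negligible fraction of keys. The part of (2) indexed by $J\times K$ is proportional to
$$\Big(\sum_{j\in J}(-1)^{f(j)}\big|j,\ a(j)|_{H_s}\big\rangle\Big)_C\otimes\Big(\sum_{k\in K}(-1)^{g(k)}\big|k,\ b(k)|_{[N]\setminus H_s}\big\rangle\Big)_{\overline C}.\tag{4}$$
This part has squared norm at least $p^2/4$ and is orthogonal to the remaining terms.

For (b), replace the PRFs by random functions. By Lemma 1, the $t$ copies are then close to $\mathbb E_s\,\Theta_t(A_s,B_s)$. This state is efficiently preparable from samples alone, so by condition 2 it is indistinguishable from $\Theta_t(A,B)$. Lemma 2 and condition 3 finish the proof. ∎

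## 4 Hardness of the weak hidden cut problem

### 4.1 Parameters

Fix constants $\theta$ and $c_0$ with
$$1/\gamma<\theta<2,\qquad 0<c_0<\min\{\varepsilon\theta,\ (2-\theta)/3\}.$$
Let $D$ and $\kappa$ be the least powers of two that are at least $L^\theta$ and $L^{1-c_0}\log_2L$, respectively. Put $\lambda=D/\kappa$, which tends to infinity.

Let $q$ be the least prime above $2^{L^{c_0}}$ with $q\equiv1\pmod{2D}$. Since $2D$ is polylogarithmic in $2^{L^{c_0}}$, the Siegel–Walfisz theorem gives $q\le2^{L^{c_0}+1}$. Thus $q$ lies in the range of Assumption 1, and it can be found in time $n^{o(1)}$. Set
$$R=q^{\lambda+1},\qquad N=\kappa R,\qquad p=(D+1)^{-\kappa}.$$
We have $\lambda\log q=O(L^{\theta-1+2c_0})$ and $\theta-1+2c_0<1-c_0$. It follows that
$$\log N=O(L^{1-c_0}),\qquad\log\tfrac1p=O(L^{1-c_0}\log^2L),\qquad q^\kappa=n^{\omega(1)},\qquad2^{D^\gamma}=n^{\omega(1)}.\tag{5}$$

We will prove Theorems 1 and 2 for every $c<c_0$. If Assumption 1 holds whenever $\gamma+\varepsilon<1$, then taking $\theta=5/4$ allows every $c<1/4$.

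### 4.2 A split source from Ring-LWE

Divide $[N]$ into $\kappa$ *slots*, each identified with $\mathbb F_q^{\lambda+1}$. We form a string by placing *tokens* at points of the slots. A bit is $1$ when its point holds an odd number of tokens.

We first pass to a subring, as in the standard reduction from Ring-LWE to Module-LWE (see [PP19]). Put $Y=X^\lambda$. Every ring element has a unique expansion $u=\sum_{h=0}^{\lambda-1}u_h(Y)X^h$, with $u_h\in\mathbb Z_q[Y]/(Y^\kappa+1)$. For $v=us+e$, the component with $h=0$ is
$$v_0=u_0s_0+Y\sum_{h=1}^{\lambda-1}u_hs_{\lambda-h}+e_0 .\tag{6}$$
The polynomial $Y^\kappa+1$ has distinct roots $\omega_1,\dots,\omega_\kappa$ in $\mathbb F_q$. Evaluation at these roots is a ring isomorphism onto $\mathbb F_q^\kappa$. The source is defined as follows.

- **The set $H_s$.** In slot $i$, it is the hyperplane of points $(x_0,\dots,x_{\lambda-1},y)$ satisfying
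$$y=s_0(\omega_i)\,x_0+\omega_i\sum_{h=1}^{\lambda-1}s_{\lambda-h}(\omega_i)\,x_h .$$
It has density exactly $1/q$.
- **The distribution $A_s$.** Draw a Ring-LWE sample $(u,v)$. In each slot $i$, place one token at $(u_0(\omega_i),\dots,u_{\lambda-1}(\omega_i),v_0(\omega_i))$.
- **The reference $A$.** Place one independent uniform token in each slot.
- **The distribution $B_s=B$.** Independently in each slot, place $W$ independent uniform tokens. In the *fixed version*, $W=q$. In the *Poisson version*, $W=\max(W'-1,0)$ with $W'\sim\mathrm{Poisson}(q)$.

**Lemma 3.** *Under Assumption 1, both versions are $p$-split sources.*

**Proof.** By (5), we have $N=n^{o(1)}$ and $p=n^{-o(1)}$. We check the three conditions.

*Condition 1.* An error coefficient vanishes with probability at least $1/(D+1)$, since $\sum_{x\in\mathbb Z}e^{-\pi x^2/D^2}\le D+1$. So $e_0=0$ with probability at least $p$. In that case, (6) puts every token of $A_s$ in $H_s$.

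In one slot, the tokens of $B$ avoid $H_s$ with probability $(1-1/q)^q\ge1/4$ in the fixed version. In the Poisson version the probability is at least $\mathbb E(1-1/q)^{W'}=1/e$. They therefore avoid $H_s$ in all slots with probability at least $4^{-\kappa}\ge p$.

*Condition 2.* The map from $(u,v)$ to tokens is efficient and does not use $s$. It sends uniform pairs to samples of $A$. Since $2^{D^\gamma}=n^{\omega(1)}$, an efficient distinguisher would violate Assumption 1.

*Condition 3.* Under the reference distributions, reveal to the guesser the multiset of all $W+1$ tokens in each slot. This determines $a\oplus b$, so it can only help. Given the multiset, the token of $a$ is a uniformly random member of it. The largest multiplicity is at most one plus the number of equal pairs. So the guesser succeeds in one slot with probability at most
$$\mathbb E\left[\frac{1+\binom{W+1}2/R}{W+1}\right]=\mathbb E\,\frac1{W+1}+\frac{\mathbb EW}{2R}\le\frac3q .$$
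In the Poisson version we used $W+1\ge(W'+1)/2$ and $\mathbb E[1/(W'+1)]\le1/q$. The slots are independent, so $\delta(A,B)\le(3/q)^\kappa\le q^{-\kappa/2}$. This is negligible by (5). ∎

The tokens of $A_s$ can be viewed as a planted constraint satisfaction problem in the sense of [FPV15]. Guessing $\kappa\log(D+1)$ bits satisfies $\kappa\log q$ bits' worth of checks. This ratio plays the role of amortized free bit complexity in probabilistically checkable proofs [BGS98].

### 4.3 Proof of Theorem 1

Let $|\psi\rangle$ be the state of the fixed version. Let $\Omega$ be the set of strings $(j,k,m)$ in which $m$ has weight $q+1$ in every slot. Let $V$ be the span of $\Omega$, and let $\Pi$ be the projector onto $V$. Then $\dim V\ge2^{n-N}$. Define
$$|\phi\rangle=\Pi|\psi\rangle/\|\Pi|\psi\rangle\|,$$
taking any fixed state of $V$ if the denominator is zero.

*Fidelity and preparation.* In one slot, the $q$ tokens of $B$ are distinct and avoid $H_s$ with probability at least $1/4-q^2/R\ge1/5$. In (4), restrict $K$ to those $k$ for which $b(k)$ also has weight $q$ in every slot. Since $5^{-\kappa}\ge p$, Fact 2.1 shows that $K$ still has density at least $p/2$.

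The product vector (4) now lies in $V$. So, for all but a negligible fraction of keys,
$$\|\Pi|\psi\rangle\|^2\ge p^2/4\ge1/n,\qquad F_C(\phi)\ge p^2/4\ge2^{-L^{1-c}}.$$
For these keys, we prepare $|\phi\rangle$ by measuring $\Pi$ on up to $n^2$ copies of $|\psi\rangle$. This fails with probability at most $e^{-n}$.

*Indistinguishability.* Consider the following procedure, which does not use the key. Measure $\Pi$ on each of $n^2t$ registers, and keep the first $t$ that accept. On copies of $|\psi\rangle$, it outputs $|\phi\rangle^{\otimes t}$ except with negligible probability. By Proposition 1, this is indistinguishable from its output on $\rho_{n^2t}(P)$.

On a symmetrized list of distinct strings, the measurement leaves the accepted registers in the symmetrized sublist of strings in $\Omega$. Discarding all but $t$ of these registers leaves the symmetrized state of a uniformly random $t$-element subset.

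A sample of $P$ lies in $\Omega$ exactly when its tokens are distinct. This has probability at least $1-\kappa(q+1)^2/R\ge1/2$. Conditioned on it, the sample is uniform on $\Omega$. The output is therefore negligibly far from $\rho_t$ of the uniform distribution on $\Omega$. Fact 2.2(b) completes the proof. ∎

### 4.4 Proof of Corollary 1

Let $|\xi\rangle$ be Haar-random in $V$, and put $\Delta=\dim V$. For a balanced cut $C$, the operator $\Pi_C=\operatorname{Tr}_{\overline C}\Pi$ has trace $\Delta$ and norm at most $2^{n/2}$. Hence
$$\mathbb E\operatorname{Tr}\xi_C^2=\frac{\operatorname{Tr}\Pi_C^2+\operatorname{Tr}\Pi_{\overline C}^2}{\Delta(\Delta+1)}\le\frac{2^{n/2+1}}\Delta .$$
Purity is a $4$-Lipschitz function of the state vector. By Lévy's lemma, it exceeds its mean by $n/\sqrt\Delta$ with probability $e^{-\Omega(n^2)}$. By a union bound, all balanced cuts of $|\xi\rangle$ have purity at most $2^{-n/2+n^{o(1)}}$, except with negligible probability.

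Suppose an efficient algorithm finds a balanced cut with $F_{C'}(\phi)\ge n^{-a}$ with probability $\zeta$. Run it, and apply the SWAP test at its output to two fresh copies. If the output is not a balanced cut, flip a coin. On $|\xi\rangle$, this accepts with probability $1/2+\mathrm{negl}(n)$. On $|\phi\rangle$, by (1), it accepts with probability at least $1/2+\zeta n^{-2a}/2$. So $\zeta$ is negligible by Theorem 1.

For the upper bound, let $F=2^{-L^{1-c}}$. As in [BGW24], SWAP tests on the $n$ qubit pairs of two copies give a string $y$ with $\mathbb E(-1)^{\sum_{i\in C}y_i}=\operatorname{Tr}\phi_C^2$ for every $C$. By Hoeffding's inequality, $O(n/F^4)=n^{1+o(1)}$ repetitions estimate all these purities to within $F^2/4$ with high probability. The balanced cut with the largest estimate then has purity at least $F^2/2$. By (1), its fidelity is at least as large. ∎

## 5 Pseudorandomness on the whole space: proof of Theorem 2

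The states above can be distinguished from Haar-random states because the third register is sparse. We mask this register with a sample of $Z$ and hide its position.

Take the Poisson version of the source. XOR an independent $z\sim Z$ into every sample of $A_s$ and of $A$. The result is a $p'$-split source with $p'=p\,2^{-dr-1}$:

- Condition 1 holds because $\Pr[z=0]\ge2^{-dr-1}$.
- Condition 2 holds because a reduction can add $z$ itself.
- Condition 3 holds because a guesser who is also given $z$ faces the original guessing problem.

By (5), $dr=O(L^{1-c_0}\log L)$, so $p'^2/4\ge2^{-L^{1-c}}$.

Let $|\psi\rangle$ be the state of this source. Let $|\phi\rangle$ be obtained from it by a uniformly random permutation $\Gamma$ of the $n$ qubits, which is added to the key. The cut $\Gamma(C)$ is uniformly random, and Proposition 1(a) gives the fidelity bound.

By Proposition 1(b), $t$ copies of $|\phi\rangle$ are indistinguishable from $\mathbb E_\Gamma\,\rho_t(\Gamma P)$. By Fact 2.2, it remains to show that the classical distribution $\Gamma P$ is indistinguishable from uniform.

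Under the reference distributions, a slot holds $\max(W',1)$ independent uniform tokens. Replacing this number by $W'$ in every slot changes the distribution by at most $\kappa e^{-q}$. This is negligible because $q>L^2$. After the replacement, the token counts at different points are independent $\mathrm{Poisson}(q/R)$ variables. The third register therefore holds $z\oplus x$, where the bits of $x$ are independent $\mathrm{Ber}(\nu)$ variables with $\nu=(1-e^{-2q/R})/2$.

Up to negligible error, a sample of $\Gamma P$ is thus obtained by taking a sample from Assumption 2 and flipping each of its $n$ bits independently with probability $\nu$. This operation does not use $\iota$, and it preserves the uniform distribution. So $\Gamma P$ is indistinguishable from uniform. ∎

## 6 The small-cut case: proof of Theorem 3

We construct a pseudorandom distribution with a hidden set of coordinates whose entropy rate tends to zero. One noisy parity lowers the rate only by a factor of about $1-1/w$. We iterate this step, in the same way that one increases the stretch of a pseudorandom generator.

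Let $w,\eta,m$ be as in Assumption 3. Let $P_0$ be one uniform bit. Given $P_i$ on $m_i$ bits, define $P_{i+1}$ on $m_{i+1}=wm_i+m$ bits as follows.

1. Draw $w-1$ independent samples from $P_i$ and concatenate them.
2. Append their bitwise XOR, with each bit flipped independently with probability $\eta$.
3. Append $m$ uniform bits.
4. Apply a secret random permutation of the coordinates, chosen once for this level.

We stop at level $g=w^2$. The bound on $w$ gives $w^g=L^{o(1)}$ and $m_g=n^{1/2+o(1)}$, and $P_g$ is efficiently samplable.

**Fact 6.1.** *Under Assumption 3, $P_g$ is indistinguishable from uniform.*

**Proof.** We replace $P_1,P_2,\dots,P_g$ by uniform distributions in turn. The reduction at each level chooses the permutations of the higher levels itself.

Once $P_i$ is uniform, $P_{i+1}$ is a uniform string subject to independent noisy parity constraints on $m_i$ disjoint random $w$-sets. We remove these constraints one at a time. To compare $h$ constraints with $h-1$, the reduction chooses $h-1$ of the sets and samples their bits itself. It places the challenge string from Assumption 3 on $m$ random unused coordinates, chosen once, and fills the others uniformly. The total number of hybrids is polynomial. ∎

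**Fact 6.2.** *The permutations determine a set of $w^g$ coordinates on which $P_g$ has Shannon entropy at most $\beta w^g$. Here $\beta=1/w+h_2(\eta)=o(1)$, and $h_2$ is the binary entropy.*

**Proof.** Let $X_0$ be the single coordinate of $P_0$. Let $X_{i+1}$ consist of the positions of the $w$ copies of $X_i$ after the permutation. The bits on $X_{i+1}$ are determined by $w-1$ samples restricted to $X_i$, together with $|X_i|$ noise bits. So the entropy rates satisfy
$$\beta_0=1,\qquad \beta_{i+1}\le(1-1/w)\beta_i+h_2(\eta)/w .$$
This gives $\beta_g\le e^{-w}+h_2(\eta)\le\beta$. ∎

Let $P^*$ be the concatenation of $\lceil L/(w^g\sqrt\beta)\rceil$ independent samples of $P_g$. Let $X$ be the union of the corresponding blocks from Fact 6.2. Then $L/\sqrt\beta\le|X|\le L^2$, so $|X|=\omega(L)$. The block entropies sum to at most $L\sqrt\beta+w^g=o(L)$.

The strings of $P^*$ have length $n^{1/2+o(1)}$. Let $x(\cdot)$ be a pseudorandom table for $P^*$, and choose $\ell$ so that
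$$|\chi\rangle=2^{-\ell/2}\sum_{j\in\{0,1\}^\ell}(-1)^{f(j)}|j,\ x(j)\rangle$$
has $n$ qubits. Replace the PRFs by random functions, and repeat the calculation in Lemma 1 with the $k$ register omitted. It shows that $t$ copies are indistinguishable from $t$ symmetrized samples $(j,x)$, with $j$ uniform and $x\sim P^*$. By Facts 6.1 and 2.2, $|\chi\rangle$ is pseudorandom.

The von Neumann entropy of $\chi_X$ is at most the Shannon entropy of a standard basis measurement of $X$. That is in turn at most the sum of the entropies of the blocks in the table. Each block has $2^{w^g}=n^{o(1)}$ possible values. By Fact 2.1, for all but a negligible fraction of keys, each block's distribution in the table is within total variation distance $1/n$ of its distribution under $P^*$. By continuity of entropy, the sum changes by $o(1)$. So $\chi_X$ has entropy $o(L)$. ∎

## 7 Discussion and open questions

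### 7.1 Constant entanglement

Exact hidden cuts are easy to find [BGW24]. Under Assumption 1, cuts of Rényi entropy $O((\log n)^{1-c})$ are hard to find. The range in between remains open, and it includes Schmidt rank two. Proposition 1 reduces part of this question to a classical one: a split source with constant $p$ would hide a cut of constant Rényi entropy. Hiding a balanced cut of low von Neumann entropy appears to need a different idea, since our construction gives no control over the terms outside $J\times K$.

### 7.2 The assumptions

Can Assumption 2 be removed from Theorem 2? Its only role is to hide a mask on $N$ bits that vanishes with probability $n^{-o(1)}$. Section 6 obtains hidden sets of low entropy from sparse parity with noise, but they are much smaller than the value of $N$ in Section 4. One could try either to enlarge these sets or to find a split source on fewer coordinates. We also do not know how to replace Ring-LWE by unstructured LWE or by LPN, because the slots come from the splitting of the ring.
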